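# Approximating the Shapley Value via Merging and Extrapolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $K$-group similarity of a coalitional game measures the interaction among $K$ groups of agents. Let $\eta_K$ be its largest absolute value on disjoint groups. For every fixed $K\ge2$, we give a deterministic algorithm that reads $O(n^{K-1})$ coalition values of an arbitrary $n$-agent game and returns the vector of Shapley values with Euclidean error $O(\eta_K\log n)$. The game need not be sub-additive, and no decomposition into small issues is assumed. The algorithm merges agents with linear hash functions, solves the resulting small games exactly, and extrapolates.

For every fixed $K\ge4$, this error is optimal up to a constant factor among deterministic algorithms with polynomially many queries, even on strongly sub-additive games. More generally, for large $n$ and any budget $n^K\le m\le 2^{cn}$, where $c>0$ is an absolute constant, the best deterministic error with $m$ queries is $\Theta(\eta_K\log(n/\log m))$.

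**Keywords:** Coalitional game theory, Shapley value, Query complexity, Derandomization

## 1. INTRODUCTION

A platform that trains a classifier on crowdsourced labels and features has to decide what each contribution was worth. The Shapley value gives a principled answer, but it depends on the performance of every coalition of contributors. Random sampling avoids this enumeration, at the price of making payments depend on chance.

Azari Soufiani, Chickering, Charles and Parkes [2] proposed a deterministic alternative. They defined a similarity metric $\mathcal M_K$ among $K$ groups of agents, partitioned the agents according to pairwise similarity, and solved the game on each part. For strongly sub-additive games, they bounded the error in terms of the pairwise similarity cut by the partition. They closed by suggesting that weaker assumptions might suffice.

This leaves two questions. Does group similarity control the accuracy of deterministic Shapley computation in arbitrary games, including games with no light cut? If so, what accuracy can be achieved? For every fixed $K\ge4$, we answer both up to constant factors.

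### 1.1 Our Contributions

Let $\eta_K(v)$ be the maximum of $|\mathcal M_K(S_1,\dots,S_K)|$ over pairwise disjoint coalitions. This parameter places no restriction on interactions among fewer than $K$ agents.

Our main result, Theorem 2, is a deterministic, non-adaptive algorithm satisfying
$$\|\widehat{Sh}(v)-Sh(v)\|_2\le C_K\,\eta_K(v)\log n$$
for every game $v$. It uses $O_K(n^{K-1})$ queries, and $C_K=2^{O(K^2)}$. The bound is on the whole vector, so the root mean squared error per agent is $O_K(\eta_K\log n/\sqrt n)$. The same output has error at most 32 times the uniform error of the best decomposition into issues of fewer than $K$ agents (Theorem 1).

For $K\ge4$, no deterministic algorithm with polynomially many queries can avoid the logarithm, even on strongly sub-additive games (Theorem 3). Theorem 4 gives the optimal order of the error for budgets from $n^K$ to $2^{cn}$. For $K=3$ the logarithm is unnecessary (Corollary 1).

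The constants grow quickly with $K$, and we report no experiments.

### 1.2 Related Work

The Shapley value is tractable for graph games [7] and for exact decompositions into small issues [6]. Hu and Wang [10] and Uribarri and Matakos [21] give deterministic query rules that are exact on games of bounded interaction order. The latter prove that exactness at order $K-1\ge2$ needs $\Omega_K(n^{\lfloor K/2\rfloor})$ queries. Any error bound proportional to $\eta_K$ forces such exactness, so our query exponent is within a factor of two of optimal.

Randomized estimators include permutation sampling [5] and regression on low-order games [9, 17]. Liben-Nowell et al. [13] separate deterministic from randomized algorithms for relative error in supermodular games.

The closest structural result is the theorem of Kalton and Roberts [12] that every game is uniformly within $45\eta_2$ of an additive game. Feige et al. [8] learn nearly additive functions with Hadamard queries, which is essentially our algorithm at $K=2$. Brudnyi and Kalton [3] study approximation by polynomials of degree $K-1$ when $K$-th differences are bounded. On the cube, their constant is between order $\log n$ and $\log^2n$ for $K=3$, and their upper bound for larger $K$ is $n^{(K-3)/2}$ up to logarithms. Passing through these estimates therefore gives polylogarithmic error only for small $K$. Our proof approximates only games with a bounded number of agents.

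We use quotient games [16], linear hashing [4] and Richardson–Romberg extrapolation [19]. The halving argument in §5 resembles Razborov's argument for submodular complexity measures [18]. The function in our lower bound is modeled on constructions from real interpolation [11] and is related to the logarithmic lower bound in [3]. Here it must vanish on an arbitrary prescribed set of queries.

### 1.3 Outline

§2 fixes notation, and §3 derives two consequences of bounded group similarity. §4 presents the algorithm, and §5 proves the main bound. §6 proves optimality. §7 compares the guarantee with those of other methods.

## 2. PRELIMINARY DEFINITIONS

A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Our input has $n=|N|\ge2$ agents, and a query returns one value $v(S)$. Write $\|v\|_\infty=\max_S|v(S)|$. Logarithms are to base two unless written $\ln$.

Every game has a unique expansion $v=\sum_{T\ne\emptyset}a_Tu_T$, where $u_T(S)=1[T\subseteq S]$. The game has *order at most $d$* if $a_T=0$ for $|T|>d$. Equivalently, it is a sum of issues that each concern at most $d$ agents. Define
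$$\delta_d(v)=\min\{\|v-w\|_\infty: w\text{ has order at most }d\}.$$

### 2.1 Shapley Value

The Shapley value is the linear map with $Sh_i(u_T)=1[i\in T]/|T|$. Its entries sum to $v(N)$. Each entry is an average of marginal contributions, so $|Sh_i(v)|\le2\|v\|_\infty$.

Let $F:[0,1]^N\to\mathbb R$ be the multilinear extension of $v$, and put $G(p)=\nabla F(p\mathbf 1)$. A *$p$-random set* $X$ contains each agent independently with probability $p$. Write $\xi=\mathbf 1_X-p\mathbf 1$. Owen's formula [15] and multilinearity give
$$Sh(v)=\int_0^1G(p)\,dp,\qquad p(1-p)G(p)=\mathbb E[v(X)\xi].\tag{1}$$

For $0<p<1$, the variables $\xi_i/\sqrt{p(1-p)}$ are orthonormal. By Bessel's inequality, every function $g$ of $X$ satisfies
$$\|\mathbb E[g(X)\xi]\|_2\le\sqrt{p(1-p)}\,\max|g|.\tag{2}$$
Since $\int_0^1dp/\sqrt{p(1-p)}=\pi$, it follows that
$$\|Sh(v)\|_2\le\pi\|v\|_\infty.\tag{3}$$

Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the vectors with sum zero. Then $Sh(v)=P\,Sh(v)+\frac{v(N)}n\mathbf 1$, so it suffices to approximate $P\,Sh(v)$.

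## 3. GAMES WITH BOUNDED K-GROUP SIMILARITY

**DEFINITION 1.** *Write $S_I=\bigcup_{l\in I}S_l$. The $K$-group similarity [2] is*
$$\mathcal M_K(S_1,\dots,S_K)=\sum_{I\subseteq[K]}(-1)^{|I|+1}v(S_I).$$
*Let $\eta_K(v)$ be its largest absolute value on pairwise disjoint sets. The game is strongly sub-additive if $\mathcal M_2\ge0$ and $\mathcal M_3\ge0$ on all sets, disjoint or not.*

For pairwise disjoint $B,S_1,\dots,S_K$, put
$$\Delta(S_1,\dots,S_K;B)=\sum_{I\subseteq[K]}(-1)^{K-|I|}v(B\cup S_I).$$
This equals $\Delta(S_1\cup B,S_2,\dots,S_K;\emptyset)-\Delta(B,S_2,\dots,S_K;\emptyset)$. Also,
$$\Delta(S_1,\dots,S_K,B;\emptyset)=\Delta(S_1,\dots,S_K;B)-\Delta(S_1,\dots,S_K;\emptyset).$$
Hence
$$|\Delta(S_1,\dots,S_K;B)|\le2\eta_K(v),\qquad \eta_{K+1}(v)\le3\eta_K(v).\tag{4}$$

From now on, $K\ge2$ and $d=K-1$. We first show that a game with few agents and small $\eta_K$ is close to a game of order $d$.

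**LEMMA 1.** *Every game $v$ on $q$ agents satisfies $\delta_d(v)\le q^K\eta_K(v)$.*

PROOF. Order the agents, and let $w=\sum_{|T|\le d}a_Tu_T$. Then $v(S)-w(S)$ is the sum of $a_T$ over $T\subseteq S$ with $|T|\ge K$. Group these sets by their $K$ smallest elements $j_1<\dots<j_K$. The sum over one group is
$$\Delta\big(\{j_1\},\dots,\{j_K\};\{j\in S:j>j_K\}\big).$$
By (4), $\|v-w\|_\infty\le2\binom qK\eta_K(v)\le q^K\eta_K(v)$. $\square$

The next estimate does not depend on the number of agents. It uses Whitney's theorem [22] with Sendov's constant [20]. That theorem says that if a continuous function on a compact interval has all its equally spaced $K$-th differences bounded by $\beta$ in absolute value, then it is uniformly within $6\beta$ of a polynomial of degree less than $K$.

**LEMMA 2.** *There is an $\mathbb R^N$-valued polynomial $Q$ of degree at most $d$ such that*
$$\|G(p)-Q(p)\|_2\le\frac{4^{d+4}\,\eta_K(v)}{\sqrt{p(1-p)}}\qquad(0<p<1).$$

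PROOF. Write $\eta=\eta_K(v)$. Fix $p$, and let $X$ be $p$-random. The interval $J_p=[p/4,\,1-(1-p)/4]$ contains $p$ and $[1/4,3/4]$. For $y\in J_p$, the point $y\mathbf 1+\xi/4$ lies in $[0,1]^N$. Define $\varphi_X(y)=F(y\mathbf 1+\xi/4)$.

Fix $X$, and suppose that $y,y+K\theta\in J_p$ with $\theta>0$. Independently assign each agent $i$ to at most one of $B,S_1,\dots,S_K$. Use probability $y+\xi_i/4$ for $B$ and probability $\theta$ for each $S_l$. Then $\mathbb E\,v(B\cup S_I)=\varphi_X(y+|I|\theta)$. By (4), the $K$-th differences of $\varphi_X$ are at most $2\eta$ in absolute value. So $\varphi_X$ is within $12\eta$ of a polynomial $\rho_X$ of degree at most $d$ on $J_p$.

Multilinearity gives $\mathbb E[\varphi_X(y)\xi]=\frac14p(1-p)G(y)$. Put $Q_p(y)=\frac4{p(1-p)}\mathbb E[\rho_X(y)\xi]$. By (2),
$$\|G(y)-Q_p(y)\|_2\le48\eta/\sqrt{p(1-p)}\qquad(y\in J_p).$$

Take $Q=Q_{1/2}$. On $[1/4,3/4]$ we have $\|Q_p-Q\|_2\le96\eta/\sqrt{p(1-p)}$. By the extremal property of Chebyshev polynomials, applied in each unit direction, this bound grows by a factor of at most $4^d$ on $[0,1]$. Evaluating at $y=p$ proves the lemma. $\square$

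## 4. MERGED GAMES AND APPROXIMATING SHAPLEY

**DEFINITION 2.** *For a map $h:N\to Y$ into a finite set, the merged game on $Y$ is $v_h(A)=v(h^{-1}(A))$. Define $s(v,h)\in\mathbb R^N$ by*
$$s(v,h)_i=Sh_{h(i)}(v_h).$$

Thus each agent is credited with the entire Shapley value of its group. Empty groups are null agents, so $s(v,h)$ depends only on the partition induced by $h$. For any map $L$ on $Y$, the definitions give
$$s(v,L\circ h)=s(v_h,L)\circ h,\qquad \eta_K(v_h)\le\eta_K(v).\tag{5}$$

If $h$ is injective, then $s(v,h)=Sh(v)$. A random hash with $k$ bits merges two given agents with probability $z=2^{-k}$. We use a few small values of $k$ and extrapolate to $z=0$. The Lagrange weights are
$$c_k=\prod_{0\le l\le d,\ l\ne k}\frac1{1-2^{l-k}}\qquad(0\le k\le d).$$
For every polynomial $\rho$ of degree at most $d$,
$$\sum_{k=0}^dc_k\rho(2^{-k})=\rho(0).\tag{6}$$
In particular, $\sum_kc_k=1$. Moreover,
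$$\sum_k|c_k|\le\prod_{j\ge1}\frac1{1-2^{-j}}\cdot\Big(1+1+\frac13+\frac1{3\cdot7}+\cdots\Big)<9.$$

---
**Algorithm 1** Merge and Extrapolate

**Input:** A game $v$ and an integer $d\ge1$.

1. Identify the agents with distinct vectors in $\mathbb F_2^D$, where $D=\lceil\log n\rceil$.
2. For $k=0,\dots,d$, compute the average $m_k$ of $s(v,h)$ over all linear maps $h:\mathbb F_2^D\to\mathbb F_2^k$.
3. **Return** $\widehat{Sh}(v)=\frac{v(N)}n\mathbf 1+\sum_{k=0}^dc_kPm_k$.
---

Every queried coalition is a union of fibers of a linear map to $\mathbb F_2^d$. There are at most $2^{2^d}(2n)^d$ such coalitions, and they do not depend on $v$. The running time is polynomial for fixed $d$.

Call a random map $h$ on $N$ *balanced* if $\Pr[h(i)=h(j)]$ is the same for all pairs $i\ne j$. The next lemma is a second-moment calculation familiar from sketching [1].

**LEMMA 3.** *Let $h:N\to Y$ be balanced. Let $e\in\mathbb R^Y$ be a random vector, possibly dependent on $h$, with $\|e\|_2\le\beta$ always. Then $\|P\,\mathbb E[e\circ h]\|_2\le\beta$.*

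PROOF. Let $z$ be the common collision probability. Take a unit vector $a\perp\mathbf 1$, and put $b_y=\sum_{i:h(i)=y}a_i$. Then
$$\mathbb E\|b\|_2^2=(1-z)\|a\|_2^2+z\Big(\sum_ia_i\Big)^2\le1.$$
Hence $|\langle a,\mathbb E[e\circ h]\rangle|=|\mathbb E\langle b,e\rangle|\le\beta$. $\square$

For a partition $\mathcal B$ of a set of agents, let $I_{\mathcal B}(h)$ indicate that $h$ is constant on every block of $\mathcal B$.

**LEMMA 4.** *Fix a game $w$ of order at most $d$ and an agent $i$. As a function of $h$, the quantity $s(w,h)_i$ is a linear combination of the indicators $I_{\mathcal B}(h)$, where $\mathcal B$ ranges over partitions of sets of at most $d+1$ agents.*

PROOF. By linearity, take $w=u_T$ with $|T|\le d$. Then $s(w,h)_i=1[h(i)\in h(T)]/|h(T)|$. This depends only on the partition that $h$ induces on $T\cup\{i\}$. Möbius inversion on the lattice of partitions of that set gives the claim. $\square$

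When the agents are vectors, let $W_{\mathcal B}$ be the span of the differences within blocks. For the partitions in Lemma 4, $\dim W_{\mathcal B}\le d$. A linear map $h$ has $I_{\mathcal B}(h)=1$ exactly when $W_{\mathcal B}\subseteq\ker h$.

**THEOREM 1.** *For every game $v$, Algorithm 1 satisfies $\|\widehat{Sh}(v)-Sh(v)\|_2\le32\,\delta_d(v)$.*

PROOF. A uniform linear map $h_k:\mathbb F_2^D\to\mathbb F_2^k$ has $\mathbb E\,I_{\mathcal B}(h_k)=(2^{-k})^{\dim W_{\mathcal B}}$. By (6), for the partitions in Lemma 4,
$$\sum_kc_k\mathbb E\,I_{\mathcal B}(h_k)=1[W_{\mathcal B}=0]=I_{\mathcal B}(\mathrm{id}).$$
Lemma 4 now shows that the algorithm is exact on games of order at most $d$.

Write $v=w+\epsilon$, where $w$ has order at most $d$ and $\|\epsilon\|_\infty=\delta_d(v)$. Each $h_k$ is balanced. By (3) and Lemma 3, $\|P\,\mathbb E\,s(\epsilon,h_k)\|_2\le\pi\delta_d(v)$. By linearity, the total error is at most $(9\pi+\pi)\delta_d(v)$. $\square$

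## 5. BOUNDING THE ERROR BY K-GROUP SIMILARITY

We now bound the error without approximating $v$ itself by a low-order game. We replace linear hashing by fully random hashing in $D$ steps. Each step is analyzed inside merged games whose size depends only on $K$, where Lemma 1 applies.

### 5.1 Refining a Hash

The key identity says that extrapolation cancels the effect of certain refinements of the partition. We write $(h,h')$ for the map $i\mapsto(h(i),h'(i))$.

**LEMMA 5.** *Let $w$ be a game of order at most $d$ on $Y=\mathbb F_2^d\times\mathbb F_2^r$. Let $\psi$ be a map on $Y$ that depends only on the second component. For $0\le k\le d$, put*
$$L_k(x,y)=Ax+By,$$
*where $A$ is a uniform $k\times d$ matrix of rank $k$ and $B$ is an independent uniform $k\times r$ matrix. Then*
$$\sum_kc_k\,\mathbb E\big[s(w,L_k)-s(w,(L_k,\psi))\big]=0.$$

PROOF. We have $I_{\mathcal B}((L_k,\psi))=I_{\mathcal B}(L_k)I_{\mathcal B}(\psi)$. By Lemma 4, it suffices to prove $\sum_kc_k\mathbb E\,I_{\mathcal B}(L_k)=0$ for each partition in that lemma with $I_{\mathcal B}(\psi)=0$.

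Fix such a partition. Let $W=W_{\mathcal B}$ and $W_0=W\cap(\mathbb F_2^d\times\{0\})$. Put $r_0=\dim W_0$ and $r_1=\dim W-r_0$. Some block contains two points with different second components, so $r_1\ge1$.

The kernel of $A$ is a uniform subspace of dimension $d-k$. Hence $L_k$ vanishes on $W_0$ with probability $\prod_{l=0}^{r_0-1}(2^{d-k}-2^l)/(2^d-2^l)$.

Extend a basis of $W_0$ to a basis of $W$. The $r_1$ new vectors have linearly independent second components. Given $A$, their images under $L_k$ are therefore independent and uniform. With $z=2^{-k}$, we obtain
$$\mathbb E\,I_{\mathcal B}(L_k)=z^{r_1}\prod_{l=0}^{r_0-1}\frac{2^dz-2^l}{2^d-2^l}.$$
This polynomial has degree $\dim W\le d$ and vanishes at zero. Equation (6) completes the proof. $\square$

**DEFINITION 3.** *A hash space is an $\mathbb F_2$-vector space $\mathcal H$ of functions $N\to\mathbb F_2$ in which every two agents are separated by some function.*

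We regard a tuple in $\mathcal H^k$ as a map $N\to\mathbb F_2^k$. A uniform tuple merges any two given agents with probability exactly $2^{-k}$.

**LEMMA 6.** *Let $(\mathcal H,g)$ be a random pair, where $\mathcal H$ is a hash space and $g\in\mathcal H^r$ for a fixed $r\le2d+1$. Suppose that the marginal distribution of $g$ is balanced. Given $(\mathcal H,g)$, let $h_k$ be uniform in $\mathcal H^k$. Then for every fixed map $\psi$ on $\mathbb F_2^r$ and every game $v$,*
$$\Big\|\sum_kc_kP\,\mathbb E\big[s(v,h_k)-s(v,(h_k,\psi\circ g))\big]\Big\|_2\le2^{O(K^2)}\eta_K(v).$$

PROOF. Given $(\mathcal H,g)$, draw $H_0$ uniformly from $\mathcal H^d$. The map $H=(H_0,g)$ takes values in $Y=\mathbb F_2^d\times\mathbb F_2^r$, which has $q\le2^{3d+1}$ elements. It is balanced, because its collision probabilities are $2^{-d}$ times those of $g$.

Draw $L_k$ independently as in Lemma 5. Since $A$ has rank $k$ and $Bg\in\mathcal H^k$, the map $L_k\circ H=AH_0+Bg$ is uniform in $\mathcal H^k$ given $(\mathcal H,g)$. We may therefore take it as $h_k$. By (5), the vector to be bounded is $P\,\mathbb E[e_H\circ H]$, where
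$$e_H=\sum_kc_k\,\mathbb E_{L_k}\big[s(v_H,L_k)-s(v_H,(L_k,\psi))\big]\in\mathbb R^Y.$$
Here $\psi$ acts on the second component of $Y$.

For each outcome of $H$, Lemma 1 and (5) give $v_H=w+\epsilon$, where $w$ has order at most $d$ and $\|\epsilon\|_\infty\le q^K\eta_K(v)$. By Lemma 5, $w$ contributes nothing to $e_H$. Every entry of $s(\epsilon,\cdot)$ is at most $2\|\epsilon\|_\infty$ in absolute value. Thus $\|e_H\|_2\le36q^{K+1/2}\eta_K(v)$, and Lemma 3 completes the proof. $\square$

### 5.2 From Linear Hashing to Random Hashing

Let $\ell_1,\dots,\ell_D$ be a uniformly random ordered basis of the linear functionals on $\mathbb F_2^D$. For $0\le t\le D$, consider the functions $\mathbb F_2^D\to\mathbb F_2$ that are affine on each fiber of $(\ell_1,\dots,\ell_t)$. Let $\mathcal H_t$ consist of their restrictions to $N$. These are hash spaces, and
$$\mathcal H_0\subseteq\mathcal H_1\subseteq\dots\subseteq\mathcal H_D.$$
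The first consists of the affine functions, and the last consists of all functions on $N$. Define
$$\Lambda_t=\sum_kc_kP\,\mathbb E\,s(v,h_k),\qquad h_k\text{ uniform in }\mathcal H_t^k,$$
where the expectation includes the choice of basis. Adding a constant to a map does not change its partition, so $\Lambda_0=P\,\widehat{Sh}(v)$.

**LEMMA 7.** *For $0\le t<D$, we have $\|\Lambda_t-\Lambda_{t+1}\|_2\le2^{O(K^2)}\eta_K(v)$.*

PROOF. Given the basis, draw $h_k\in\mathcal H_t^k$ and $h'_j\in\mathcal H_{t+1}^j$ uniformly and independently. We compare both vectors with
$$\Lambda'=\sum_{k,j=0}^dc_kc_jP\,\mathbb E\,s(v,(h_k,h'_j)).$$

First fix $k$. Apply Lemma 6 to the sum over $j$, with $\mathcal H=\mathcal H_{t+1}$, $g=h_k$ and $\psi$ the identity. Since $\sum_kc_k=1$ and $\sum_k|c_k|<9$, summing over $k$ gives $\|\Lambda_{t+1}-\Lambda'\|_2\le2^{O(K^2)}\eta_K(v)$.

For the other comparison, take $f,f'\in\mathcal H_t$. Form the function that equals $f$ where $\ell_{t+1}=0$ and equals $f'$ where $\ell_{t+1}=1$. This operation is a linear map $\mathcal H_t^2\to\mathcal H_{t+1}$. It is onto, because an affine function on half of a fiber extends to the whole fiber. It therefore sends a uniform pair to a uniform element.

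Now fix $j$, and let
$$g=(\ell_{t+1},f_1,f'_1,\dots,f_j,f'_j)\in\mathcal H_t^{2j+1},$$
where the $f_l$ and $f'_l$ are independent and uniform given the basis. By the previous paragraph, we may take $h'_j=\psi\circ g$ for a fixed map $\psi$. The functional $\ell_{t+1}$ is uniform among nonzero functionals. So $g$ merges any two agents with probability $4^{-j}(2^{D-1}-1)/(2^D-1)$, and $g$ is balanced.

Apply Lemma 6 with $\mathcal H=\mathcal H_t$, and sum over $j$. This gives $\|\Lambda_t-\Lambda'\|_2\le2^{O(K^2)}\eta_K(v)$. $\square$

With fully random hashing, the estimator becomes a quadrature rule for Owen's integral.

**LEMMA 8.** *We have $\|\Lambda_D-P\,Sh(v)\|_2\le2^{O(K)}\eta_K(v)$.*

PROOF. Let $h:N\to Y$ be a uniform map, where $|Y|=q$. Let $A$ be an independent $p$-random subset of $Y$, and put $X=h^{-1}(A)$. Applying (1) to $v_h$ and using $P\mathbf 1=0$ gives
$$P\,\mathbb E\,s(v,h)=\int_0^1\frac{\mathbb E[v(X)P\mathbf 1_X]}{p(1-p)}\,dp.$$
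Given $|A|=a$, the set $X$ is $(a/q)$-random. By (1), the conditional expectation of $v(X)P\mathbf 1_X$ is $\frac aq(1-\frac aq)PG(a/q)$. This is zero for $a=0$ and $a=q$. For the other values of $a$,
$$\int_0^1\binom qap^{a-1}(1-p)^{q-a-1}\,dp=\frac q{a(q-a)}.$$
Hence $P\,\mathbb E\,s(v,h)=\frac1q\sum_{a=1}^{q-1}PG(a/q)$. It follows that $\Lambda_D=P\,\mathcal R(G)$, where
$$\mathcal R(G)=\sum_{k=0}^dc_k2^{-k}\sum_{a=1}^{2^k-1}G(a2^{-k}).$$

By Faulhaber's formula, $\frac1q\sum_{a=1}^{q-1}(a/q)^j$ is a polynomial in $1/q$ of degree at most $\max(j,1)$, with constant term $1/(j+1)$. By (6), $\mathcal R$ integrates polynomials of degree at most $d$ exactly. With $Q$ from Lemma 2,
$$\mathcal R(G)-Sh(v)=\mathcal R(G-Q)-\int_0^1(G-Q)\,dp.$$
Every node of $\mathcal R$ has $p(1-p)\ge2^{-K}$. So the right side has norm at most $4^{d+4}(9\cdot2^{K/2}+\pi)\eta_K(v)$. $\square$

**THEOREM 2 (Main theorem).** *Let $K\ge2$. Algorithm 1 with $d=K-1$ is deterministic and non-adaptive, and it makes $O_K(n^{K-1})$ queries. For every game $v$ on $n\ge2$ agents,*
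$$\|\widehat{Sh}(v)-Sh(v)\|_2\le2^{O(K^2)}\,\eta_K(v)\log n.$$

PROOF. Lemmas 7 and 8 give, for $0\le t\le D$,
$$\|\Lambda_t-P\,Sh(v)\|_2\le2^{O(K^2)}(D-t+1)\,\eta_K(v).\tag{7}$$
Take $t=0$. The query bound was shown in §4. $\square$

**COROLLARY 1.** *With $d=1$, Algorithm 1 makes at most $8n$ queries and has Euclidean error at most $720\,\eta_3(v)$ on every game.*

PROOF. Let $\bar v(S)=\frac12\big(v(S)+v(N)-v(N\setminus S)\big)$. Reversing the order of arrival shows that $Sh(\bar v)=Sh(v)$. The same holds in every merged game, so the output is also unchanged.

For disjoint $S_1,S_2$, expansion gives
$$\mathcal M_2^{\bar v}(S_1,S_2)=\tfrac12\mathcal M_3^v\big(S_1,S_2,N\setminus(S_1\cup S_2)\big).$$
The Kalton–Roberts theorem [12] yields $\delta_1(\bar v)\le45\eta_2(\bar v)\le\frac{45}2\eta_3(v)$. Apply Theorem 1 to $\bar v$. $\square$

## 6. OPTIMALITY OF THE ERROR BOUND

Fix an agent $*$, and let $N'=N\setminus\{*\}$. Represent $S\subseteq N'$ by its sign vector $\chi_S\in\{\pm1\}^{N'}$. From here on, use the normalized inner product $\langle x,y\rangle=\frac1{n-1}\sum_ix_iy_i$ and its norm $|\cdot|$.

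A function $f$ on sign vectors defines a game
$$\tilde f(S)=1[*\in S]\,f(\chi_{S\setminus\{*\}}).$$
The $K$-group similarity of $\tilde f$ on disjoint groups is zero unless one group contains $*$. In that case it equals
$$\pm\sum_{I\subseteq[K-1]}(-1)^{|I|}f(x_I),\tag{8}$$
where the sign vectors $x_I$ depend affinely on the indicator vector of $I$.

**LEMMA 9.** *Let $\mathcal C=-\mathcal C$ be a nonempty compact convex set, let $\nu\ge1$, and put*
$$f(x)=\sum_{j=0}^{\nu-1}\operatorname{dist}(x,2^j\mathcal C)^2.$$
*Then $\eta_4(\tilde f)\le2304$.*

PROOF. For $R>0$, let $y_R(x)$ be the point of $R\mathcal C$ nearest to $x$, and let $e_R(x)=x-y_R(x)$. Optimality of $y_R(x)$ and symmetry of $\mathcal C$ give
$$\gamma_R(x):=\langle e_R(x),y_R(x)\rangle=\max_{c\in R\mathcal C}|\langle e_R(x),c\rangle|.$$
For $c\in\frac R2\mathcal C$, it follows that
$$|x-c|^2\ge|e_R(x)|^2+2\langle e_R(x),y_R(x)-c\rangle\ge|e_R(x)|^2+\gamma_R(x).$$
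Thus $\gamma_R(x)\le|e_{R/2}(x)|^2-|e_R(x)|^2$. Since $0\in\mathcal C$, telescoping gives, for every sign vector $x$,
$$\sum_{j=0}^{\nu-1}\gamma_{2^j}(x)\le|x|^2=1.\tag{9}$$

Take eight points $x_I$, $I\subseteq[3]$, as in (8). Fix $R$, and put
$$\gamma=\max_I\gamma_R(x_I),\qquad\Gamma(I,I')=\langle e_R(x_I),e_R(x_{I'})\rangle.$$
The entry $\Gamma(I,I')$ is within $\gamma$ of $\langle e_R(x_I),x_{I'}\rangle$, which is affine in $I'$. So every row of $\Gamma$ is within $\gamma$ of an affine function. By symmetry, so is every column.

Let $\mathcal A$ denote affine interpolation at $\emptyset,\{1\},\{2\},\{3\}$. It fixes affine functions and has norm 5 in the maximum norm. Write $\mathcal A_1,\mathcal A_2$ for its action on the two arguments of $\Gamma$. Then
$$\|\Gamma-\mathcal A_1\mathcal A_2\Gamma\|_\infty\le\|\Gamma-\mathcal A_1\Gamma\|_\infty+5\|\Gamma-\mathcal A_2\Gamma\|_\infty\le36\gamma.$$
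The diagonal of $\mathcal A_1\mathcal A_2\Gamma$ has degree at most two in the three bits of $I$, so its alternating sum vanishes. Therefore
$$\Big|\sum_I(-1)^{|I|}|e_R(x_I)|^2\Big|\le288\gamma\le288\sum_I\gamma_R(x_I).$$
Sum over $R=2^j$, and apply (9) at each of the eight points. $\square$

**THEOREM 3.** *Let $K\ge4$ and $m\ge1$. For every deterministic, possibly adaptive algorithm making at most $m$ queries on $n$ agents, there is a strongly sub-additive game $v$ with $\eta_K(v)\le3^{K+4}$ on which the error for some agent is at least*
$$\frac13\log\frac n{\log(2m)}-4.$$

PROOF. Let $b(S)$ count the sets $T\subseteq N$ with $|T|\le3$ that meet $S$. By inclusion–exclusion, $\mathcal M_j^b(S_1,\dots,S_j)$ counts those $T$ that meet every $S_l$. Hence $\eta_K(b)=0$, and $\mathcal M_2^b,\mathcal M_3^b\ge1$ on nonempty arguments.

Run the algorithm on $v_0=8n\,b$. We may assume that it makes at least one query. Let $\mathcal C$ be the convex hull of the vectors $\pm\chi_{S\cap N'}$ over the queried coalitions $S$. Put
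$$\sigma=\sqrt{\frac{2\ln(2m)}{n-1}},\qquad\nu=\lfloor\log(1/\sigma)\rfloor\ge\frac12\log\frac n{\log(2m)}-2.$$
If $\nu<1$, the claimed bound is negative and $v_0$ suffices. Otherwise take $f$ from Lemma 9, and consider $v_\pm=v_0\pm\tilde f$.

We have $0\le\tilde f\le\nu\le n$, so the perturbation changes $\mathcal M_2$ and $\mathcal M_3$ by at most $7n$. These similarities vanish in any game when an argument is empty. Thus both $v_+$ and $v_-$ are strongly sub-additive. By Lemma 9 and (4),
$$\eta_K(v_\pm)\le2304\cdot3^{K-4}\le3^{K+4}.$$

The game $\tilde f$ vanishes on all queried coalitions. The algorithm therefore gives the same output on $v_+$ and $v_-$, and on one of them its error for $*$ is at least $Sh_*(\tilde f)$. It remains to bound this value from below.

Let $x$ be the sign vector of a $p$-random subset of $N'$, and put $\zeta=x-\mathbb Ex$. Then $\mathbb E\langle x,\zeta\rangle=\mathbb E|\zeta|^2=4p(1-p)$. By Hoeffding's lemma, the inner product of $\zeta$ with any fixed sign vector is sub-Gaussian with variance parameter $1/(n-1)$. The set $\mathcal C$ is the hull of at most $2m$ sign vectors, so
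$$\mathbb E\max_{c\in\mathcal C}\langle\zeta,c\rangle\le\sigma.$$
The inequality $|x-c|^2\ge2\langle x-c,\zeta\rangle-|\zeta|^2$ now gives
$$\mathbb E\operatorname{dist}(x,R\mathcal C)^2\ge4p(1-p)-2R\sigma.$$
Sum over $R=2^j$ and integrate over $p$. By Owen's formula,
$$Sh_*(\tilde f)\ge\tfrac23\nu-2\cdot2^\nu\sigma\ge\tfrac23\nu-2,$$
which implies the claim. $\square$

Let $E_K(n,m)$ be the infimum of the numbers $E$ for which some deterministic algorithm with at most $m$ queries has Euclidean error at most $E\,\eta_K(v)$ on every $n$-agent game.

**THEOREM 4.** *There is an absolute constant $c>0$ such that, for every fixed $K\ge4$, all sufficiently large $n$, and $n^K\le m\le2^{cn}$,*
$$E_K(n,m)=\Theta_K\Big(\log\frac n{\log m}\Big).$$

PROOF. Theorem 3 gives the lower bound when $c$ is small enough.

For the upper bound, compute $\Lambda_t$ exactly by enumeration and return $\Lambda_t+\frac{v(N)}n\mathbf 1$. Write $u=D-t$. There are at most $2^{Dt}$ choices of $(\ell_1,\dots,\ell_t)$, and $\dim\mathcal H_t\le2^t(u+1)$. For $t\ge1$, we have $Dt\le t^2(u+1)\le2^{t+1}(u+1)$. The logarithm of the number of queries is therefore at most
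$$Dt+d\,2^t(u+1)+2^d\le A_Kn2^{-u/2}$$
for a constant $A_K\ge1$.

Choose $u=\lceil2\log(A_Kn/\log m)\rceil$. If $u<D$, then $t=D-u$ fits the budget. Otherwise use Algorithm 1, which fits the budget for large $n$. In both cases, (7) bounds the error by $O_K((u+1)\eta_K(v))$. $\square$

## 7. COMPARISON WITH OTHER METHODS

### 7.1 Graph Partitioning

Suppose that $v$ is strongly sub-additive and that some partition into groups of at most $d$ agents cuts total pairwise similarity $Z$. Lemma 4 of [2] states that $\mathcal M_2(S_1,S_2)\le\sum_{i\in S_1,j\in S_2}\mathcal M_2(\{i\},\{j\})$. Applying it to one group at a time gives $\delta_d(v)\le Z$. By Theorem 1, our Euclidean error is at most $32Z$, without searching for the partition. The method of [2] is much faster when $d$ is large.

Our guarantee also covers games with no light cut. Consider a labels game, in which a coalition's value is the number of distinct items it supplies. If every pair of agents shares an item and no item has three suppliers, then $\eta_3=0$ and Corollary 1 gives exact values. Every partition into groups of bounded size cuts weight $\Omega(n^2)$.

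### 7.2 Orthogonal Arrays

A standard deterministic approach evaluates a node of Owen's integral by averaging marginal contributions over an orthogonal array; see [21]. Exactness on low-order games does not give such an average a logarithmic error bound in terms of $\eta_K$.

**PROPOSITION 1.** *Let $a_1,\dots,a_m$ be sign vectors on $N'$ with $|\langle a_j,a_l\rangle|\le\mu$ for $j\ne l$, where $0<\mu\le1/2$. There is a game with $\eta_6\le4096\mu$ in which the marginal contribution of $*$ equals 1 at every $\pm a_j$, but has mean at most $2me^{-\mu(n-1)}$ over all coalitions.*

PROOF. Call $j$ active at $x$ if $\langle a_j,x\rangle^2\ge2\mu$. Let $f(x)$ be the sum of $\langle a_j,x\rangle^4$ over the active indices. Then $f(\pm a_j)=1$, and Hoeffding's inequality gives the bound on the mean.

If $r$ indices are active at a sign vector, then with suitable signs,
$$2\mu r^2\le\Big|\sum_{j\text{ active}}\pm a_j\Big|^2\le r+\mu r^2.$$
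So $r\le1/\mu$. For $K=6$, the sum (8) has 32 points, and at most $32/\mu$ indices are active at one or more of them. At these points, $f$ is within $(32/\mu)(2\mu)^2=128\mu$ of the quartic polynomial obtained by summing over all those indices. The alternating sum of that polynomial is zero. Hence $\eta_6(\tilde f)\le32\cdot128\mu$. $\square$

When $n-1$ is a large power of two, the dual of the extended double-error-correcting BCH code is an array of this form, with strength five, $m=O(n^2)$ and $\mu=\Theta(n^{-1/2})$ [14]. It computes $G_*(1/2)$ exactly on games of order at most six. By Proposition 1, its error on other games can be $\Omega(\eta_6\sqrt n)$.

### 7.3 Random Sampling

Theorem 3 does not extend to randomized algorithms. One can read the order-$d$ truncation from coalitions of at most $d$ agents and then sample permutations for the remainder. The proof of Lemma 1 bounds that remainder by $n^K\eta_K$. For fixed $K$, polynomially many samples therefore give error $O(\eta_K)$ with high probability. The logarithm is the cost of a guarantee that never fails.

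We do not know whether deterministic error $O_K(\eta_K\log n)$ can be reached for every $K$ with only $O_K(n^{\lfloor K/2\rfloor})$ queries.
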